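# Randomized Tucker Decomposition of Sparse Tensors without the Intermediate Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a sparse tensor by its factor matrices creates intermediate tensors that can be far larger than both the data and the result. We show that randomization avoids this blow-up without giving up orthonormal factors. Let $\mathcal X$ have $d$ modes and $N$ nonzeros, and let factor matrices with at most $r$ orthonormal columns each be given and preprocessed. For every fixed $k$, any $s$ entries of the core can be estimated with total expected squared error $\varepsilon\|\mathcal X\|_F^2$ in expected time $\widetilde{\mathcal O}(N+rsN^{1/k}/\varepsilon)$. The hidden factors are polynomial in $d$ and logarithms, whereas direct evaluation takes time proportional to $Ns$. A second algorithm finds, up to the same additive error, the best core with $s$ nonzeros in expected time $\widetilde{\mathcal O}(N+r^2sN^{1/k}/\varepsilon^3)$. A third computes a dense core with $R$ entries in time $\widetilde{\mathcal O}(N+rR/\varepsilon)$, with expected squared residual within $1+\varepsilon$ of the optimum for the given factors. Under the orthogonal vectors and clique hypotheses, the dependence on $1/\varepsilon$ in these bounds cannot be made subpolynomial.

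## 1. Introduction

Tensors that record counts or relations, such as sender–receiver–word data, are usually very sparse. The Tucker format summarizes such a tensor $\mathcal X$ by factor matrices $\mathbf A_1,\dots,\mathbf A_d$ with orthonormal columns and a core $\mathcal G$ with entries

$$\mathcal G_{b_1,\dots,b_d}=\sum_{i_1,\dots,i_d}x_{i_1,\dots,i_d}\,\mathbf A_1(i_1,b_1)\cdots\mathbf A_d(i_d,b_d).\tag{1.1}$$

Randomized range finders produce good factor matrices cheaply, so the difficulty lies in the core. Summing (1.1) directly makes every nonzero of $\mathcal X$ interact with every entry of $\mathcal G$. Multiplying one mode at a time fills in the tensor instead. This is known as the intermediate blow-up problem [16].

Minster, Saibaba, and Kilmer [21] avoid the blow-up by changing the decomposition. Their structure-preserving algorithm takes a subtensor of $\mathcal X$ as the core, so that every intermediate tensor stays sparse. In exchange, the factors are no longer orthonormal, and the error bound grows with the mode sizes and exponentially with $d$. Their experiments show the same tradeoff: the orthonormal decomposition is more accurate, and the structure-preserving one is much faster.

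We ask whether this tradeoff is necessary. For arbitrary orthonormal factors, can the core be computed at a cost governed by the *sum* of the numbers of nonzeros read and written, rather than their product? We show that it can at moderate accuracy, even when the dense core is exponentially large and the positions of its large entries are unknown. At very high accuracy, standard complexity hypotheses rule this out.

**Contributions and Contents.** Section 2 fixes the notation and the model of computation. Section 3 contains the main result, an unbiased estimator for any prescribed set of core entries. For constant accuracy, and for order and ranks of size $N^{o(1)}$, it spends $N^{o(1)}$ operations per entry after almost linear preprocessing. It makes no assumption on the sparsity pattern or on the coherence of the factors. In Section 4, we use it to find a near-best sparse core for given factors. The errors in these two sections are measured against $\|\mathcal X\|_F$. In Section 5, we compute dense cores with an error measured against the optimal residual. This recovers the randomized HOSVD bound of [21] up to a factor $1+\varepsilon$. Section 6 proves the conditional lower bounds.

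**Related Work.** Exact methods reduce the memory or the work in (1.1) by reordering the sums and sharing partial results [16, 23]. Sketching methods for the Tucker format appear in [19, 20]; see also the survey [9]. The structure-preserving approach was improved in [25], whose bounds are independent of the mode sizes but exponential in $d$.

Computing a dense core is a least squares problem with a Kronecker product matrix. Sketching each mode separately incurs an overhead exponential in $d$. Sampling rows by leverage scores avoids this overhead [7], and Fahrbach, Fu, and Ghadiri [10] solve the sampled problem with fast rectangular matrix multiplication. For equal ranks and even $d$, the leading term of their cost is about $R^{1.63}/\varepsilon$. Ours is $R^{1+1/d}/\varepsilon$, with ordinary matrix arithmetic.

For sparse cores, the closest results concern sparse transforms. Nearly linear time in $s$ is known for the one-dimensional Fourier transform [14]. The algorithms for high-dimensional Fourier transforms in [5, 15], and for bounded orthonormal product bases in [6], have running time bounds at least quadratic in $s$. These algorithms only sample their input, and they recover exactly sparse outputs, which ours does not. We read a sparse input in full and allow arbitrary orthonormal factors. Tensor product sketches [2] also apply to (1.1), but a sketch of length $s$ costs order $s$ per nonzero. To our knowledge, no almost linear bound in $N+s$ was known for general factors.

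Several of our tools are borrowed. Sharing random decisions between samples is the idea of coordinated sampling [4]. The prefix search of Section 4 follows [12, 18]. Refinement with fresh samples, as in Section 5, is used in Monte Carlo approximation [17], and our starting guess is the interpolant underlying [21]. The reductions in Section 6 adapt the splitting arguments of [22, 24]; a related orthogonal vectors barrier appears in [5].

## 2. Background

### 2.1. Notation and preliminaries

Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_d}$ be given as a list of $N\ge1$ nonzeros, and let each $\mathbf A_j\in\mathbb R^{I_j\times r_j}$ have orthonormal columns. We write $[n]=\{1,\dots,n\}$ and

$$I=\max_j I_j\ge2,\qquad r=\max_j r_j,\qquad R=\prod_j r_j,\qquad F=\sum_j I_jr_j.$$

**Cores.** For $\mathcal Y\in\mathbb R^{I_1\times\dots\times I_j}$, with $0\le j\le d$, define

$$\mathcal C(\mathcal Y)=\mathcal Y\times_1\mathbf A_1^\top\cdots\times_j\mathbf A_j^\top.$$

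A tensor with no modes is a scalar and is its own core. We always have $\|\mathcal C(\mathcal Y)\|_F\le\|\mathcal Y\|_F$. We put $\mathcal G=\mathcal C(\mathcal X)$, and $\mathcal G_B$ denotes the vector of its entries indexed by a set $B$.

Let $[\mathcal H;\mathbf A]=\mathcal H\times_1\mathbf A_1\cdots\times_d\mathbf A_d$ and $E=\|\mathcal X-[\mathcal G;\mathbf A]\|_F$. Since $[\mathcal G;\mathbf A]$ is an orthogonal projection of $\mathcal X$, every core $\mathcal H$ satisfies

$$\|\mathcal X-[\mathcal H;\mathbf A]\|_F^2=E^2+\|\mathcal G-\mathcal H\|_F^2.\tag{2.1}$$

**Slices.** A *suffix* of length $\ell$ for a $j$-mode tensor $\mathcal Y$ is a tuple $\alpha=(i_{j-\ell+1},\dots,i_j)$. Fixing these indices gives the *slice* $\mathcal Y_\alpha$, which has $j-\ell$ modes. For core indices $c=(c_{j-\ell+1},\dots,c_j)$, define

$$v_\alpha(c)=\prod_{t=j-\ell+1}^j\mathbf A_t(i_t,c_t),\qquad \mu_\alpha=\sum_c v_\alpha(c)^2=\prod_{t=j-\ell+1}^j\|\mathbf A_t(i_t,:)\|_2^2.$$

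Empty products equal one. Orthonormality gives

$$\mu_\alpha\le1,\qquad \sum_{\alpha\text{ of length }\ell}v_\alpha(c)^2=1\quad\text{for each }c.\tag{2.2}$$

**Cost model.** We count exact arithmetic operations, index operations, and draws of uniform or Gaussian variables. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $d$ and $\log(NI/\varepsilon)$. When a fixed integer $k$ appears in a bound, the degree of this polynomial is $\mathcal O(k)$. Throughout, $0<\varepsilon<1$.

### 2.2. Randomized HOSVD

The randomized HOSVD [21, 26] computes $\mathbf A_j$ by a randomized SVD of the unfolding $\mathbf X_{(j)}$, using a Gaussian matrix $\boldsymbol\Omega$ with $r_j+p$ columns. Let $\Delta_j^2=\sum_{i>r_j}\sigma_i^2(\mathbf X_{(j)})$. If $p\ge2$ and $r_j+p\le\min\{I_j,\prod_{i\ne j}I_i\}$ for all $j$, then [21, proof of Theorem 3.1]

$$\mathbb E\,E^2\le\sum_{j=1}^d\Big(1+\frac{r_j}{p-1}\Big)\Delta_j^2.\tag{2.3}$$

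The deterministic HOSVD satisfies $E^2\le\sum_j\Delta_j^2$, which is tight in the worst case [11].

The factors cause no blow-up. Let $\mathbf Q$ be the orthonormal factor of $\mathbf X_{(j)}\boldsymbol\Omega$. Then $\mathbf A_j$ is $\mathbf Q$ times the leading $r_j$ eigenvectors of $\mathbf Q^\top\mathbf X_{(j)}\mathbf X_{(j)}^\top\mathbf Q$. Both $\mathbf X_{(j)}\boldsymbol\Omega$ and $\mathbf X_{(j)}(\mathbf X_{(j)}^\top\mathbf Q)$ can be accumulated one nonzero column at a time. Charging the usual cubic cost for the small eigenproblem, all factors cost

$$T_{\rm fac}=\widetilde{\mathcal O}\big(N(r+p)+I(r+p)^2\big).$$

### 2.3. Row selection

A strong rank-revealing QR factorization finds, in $\mathcal O(I_jr_j^2\log I)$ operations, a set $S_j$ of $r_j$ rows such that [13; 8, Lemma 2.1]

$$\|\mathbf A_j(S_j,:)^{-1}\|_2^2\le1+4r_j(I_j-r_j)\le1+I^2.\tag{2.4}$$

## 3. Prescribed Entries of the Core

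In this section, we estimate $\mathcal G_B$ for an arbitrary set $B$ of $s$ core indices, which we call targets.

### 3.1. Algorithm

Importance sampling estimates one entry of (1.1) with variance at most $\|\mathcal X\|_F^2$. Doing so separately for each target can give total variance of order $s\|\mathcal X\|_F^2$. To remove the factor $s$, we send targets down a hierarchy of slices in groups. Targets that need a slice about equally often are sent to it together, or not at all. The error made inside the slice is then charged once per group, and there are only logarithmically many groups.

Fix an integer $k\ge1$, and set

$$M=\max\{2,\lceil N^{1/k}\rceil\},\qquad L=1+\lceil\log_2(Mr)\rceil\ge2.$$

**The hierarchy.** The tensor $\mathcal X$ has level $k$. Let $\mathcal Y$ have level $h\ge1$. Call a suffix $\alpha$ *light* if $\mathcal Y_\alpha$ has at most $M^{h-1}$ nonzeros. Every nonzero of $\mathcal Y$ has a shortest light suffix, possibly empty, because its full index is light. Let $\mathcal P(\mathcal Y)$ be the set of these suffixes. The slices $\mathcal Y_\alpha$ with $\alpha\in\mathcal P(\mathcal Y)$ are given level $h-1$. Thus a tensor of level $h$ has at most $M^h$ nonzeros, and a tensor of level $0$ has exactly one.

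These slices partition the nonzeros of $\mathcal Y$. Therefore

$$\mathcal C(\mathcal Y)_b=\sum_{\alpha\in\mathcal P(\mathcal Y)}v_\alpha(c)\,\mathcal C(\mathcal Y_\alpha)_\beta,\qquad \|\mathcal Y\|_F^2=\sum_{\alpha\in\mathcal P(\mathcal Y)}\|\mathcal Y_\alpha\|_F^2,\tag{3.1}$$

where in each term $b=(\beta,c)$ is split so that $c$ has the length of $\alpha$.

> **Algorithm 3.1.** $\mathbf z=\operatorname{Entries}(\mathcal Y,h,B)$
>
> **Require:** tensor $\mathcal Y$ of level $h$, nonempty set $B$ of indices of $\mathcal C(\mathcal Y)$
>
> **Ensure:** estimate $\mathbf z$ of $\mathcal C(\mathcal Y)_B$
>
> 1. If $h=0$, compute $\mathcal C(\mathcal Y)_B$ exactly from the single nonzero and return it.
> 2. Set $\mathbf z=\mathbf 0$. *Open* each $\alpha\in\mathcal P(\mathcal Y)$ independently with probability $\mu_\alpha$.
> 3. For each opened $\alpha$:
>    - Split each target as $(\beta,c)$, with $c$ of the length of $\alpha$. For each prefix $\beta$ that occurs, compute $\lambda_{\alpha\beta}=\sum_{c:(\beta,c)\in B}v_\alpha(c)^2$.
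>    - Put $\beta$ in the group $B_{\alpha t}$, where $t\in\{0,\dots,L-1\}$ is the largest integer with $\lambda_{\alpha\beta}\le2^{-t}\mu_\alpha$.
>    - For each nonempty group, with probability $2^{-t}$, compute $\mathbf u=\operatorname{Entries}(\mathcal Y_\alpha,h-1,B_{\alpha t})$ and add $2^tv_\alpha(c)u_\beta/\mu_\alpha$ to $z_{(\beta,c)}$ for all targets with $\beta\in B_{\alpha t}$.

All coin flips are independent. A single coin decides the fate of an entire group.

### 3.2. Error Analysis

**Lemma 3.1.** *For every tensor $\mathcal Y$ of level $h$ and every nonempty target set $B$, Algorithm 3.1 satisfies*

$$\mathbb E\,\mathbf z=\mathcal C(\mathcal Y)_B,\qquad \mathbb E\|\mathbf z-\mathcal C(\mathcal Y)_B\|_2^2\le(L^h-1)\|\mathcal Y\|_F^2.$$

*Proof.* We use induction on $h$. The case $h=0$ is exact. For $h\ge1$, write $\mathbf z=\sum_\alpha\mathbf w_\alpha$, where $\mathbf w_\alpha$ is the contribution of $\alpha$. These vectors are independent. If $\mu_\alpha=0$, then $v_\alpha=0$, so $\alpha$ contributes neither to $\mathbf z$ nor to the core in (3.1).

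Fix $\alpha$ with $\mu_\alpha>0$. Its groups are determined by $\alpha$ and $B$. The group $B_{\alpha t}$ is processed with probability $q_t=2^{-t}\mu_\alpha$, and its result is divided by $q_t$. By induction,

$$\mathbb E\,(\mathbf w_\alpha)_{(\beta,c)}=v_\alpha(c)\,\mathcal C(\mathcal Y_\alpha)_\beta.$$

Summing over $\alpha$ and using (3.1) proves the first claim.

Let $\mathbf u^{(t)}$ be the result of the recursive call for $B_{\alpha t}$, were that call made. Different groups update disjoint entries of $\mathbf w_\alpha$, and $\lambda_{\alpha\beta}\le q_t$ for $\beta\in B_{\alpha t}$. Hence

$$\mathbb E\|\mathbf w_\alpha\|_2^2=\sum_t q_t\sum_{\beta\in B_{\alpha t}}\frac{\lambda_{\alpha\beta}}{q_t^2}\,\mathbb E\big(u^{(t)}_\beta\big)^2\le\sum_t\mathbb E\|\mathbf u^{(t)}\|_2^2.$$

The induction hypothesis gives

$$\mathbb E\|\mathbf u^{(t)}\|_2^2\le\|\mathcal C(\mathcal Y_\alpha)_{B_{\alpha t}}\|_2^2+(L^{h-1}-1)\|\mathcal Y_\alpha\|_F^2.$$

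There are at most $L$ groups, and they are disjoint, so

$$\mathbb E\|\mathbf w_\alpha\|_2^2\le\big(1+L(L^{h-1}-1)\big)\|\mathcal Y_\alpha\|_F^2\le(L^h-1)\|\mathcal Y_\alpha\|_F^2.$$

By independence, the variance of $\mathbf z$ is at most $\sum_\alpha\mathbb E\|\mathbf w_\alpha\|_2^2$. The second identity in (3.1) completes the proof. $\square$

The variance bound does not depend on the number of targets.

### 3.3. Computational Cost

We next show that a call opens few slices and creates few new targets.

**Lemma 3.2.** *In a call of Algorithm 3.1 with $h\ge1$, the expected number of opened suffixes is at most $dMr$. The expected total size of the target sets passed to level $h-1$ is at most $3d|B|$.*

*Proof.* If the empty suffix is light, it is the only member of $\mathcal P(\mathcal Y)$, and the two quantities are $1$ and $|B|$. Otherwise, let $\mathcal P_\ell$ be the members of length $\ell$, for $1\le\ell\le d$.

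Each $\alpha\in\mathcal P_\ell$ has the form $(i,\alpha')$, where $\alpha'$ is not light. Slices with distinct suffixes of the same length are disjoint, so there are fewer than $M$ choices for $\alpha'$. For each choice, $\sum_i\mu_{(i,\alpha')}$ is at most the squared Frobenius norm of one factor matrix, which is at most $r$. Thus

$$\sum_{\alpha\in\mathcal P_\ell}\mu_\alpha\le Mr.\tag{3.2}$$

Summing over $\ell$ proves the first claim.

A prefix $\beta\in B_{\alpha t}$ is passed to $\mathcal Y_\alpha$ with probability $2^{-t}\mu_\alpha$. If $t<L-1$, this is less than $2\lambda_{\alpha\beta}$, by the choice of $t$. If $t=L-1$, it is at most $\mu_\alpha/(Mr)$. The expected number of targets passed through $\mathcal P_\ell$ is therefore at most

$$\sum_{\alpha\in\mathcal P_\ell}\sum_\beta\Big(2\lambda_{\alpha\beta}+\frac{\mu_\alpha}{Mr}\Big)\le2\sum_{(\beta,c)\in B}\sum_{\alpha\in\mathcal P_\ell}v_\alpha(c)^2+|B|\le3|B|.$$

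Here we used (3.2) and then (2.2). Summing over $\ell$ proves the second claim. $\square$

**Theorem 3.3 (Prescribed entries).** *Let $\mathcal X$ have $N$ nonzeros, let the factors have orthonormal columns, and let $B$ be any set of $s$ core indices. The average $\widehat{\mathbf g}$ of $\lceil L^k/\varepsilon\rceil$ independent runs of $\operatorname{Entries}(\mathcal X,k,B)$ satisfies*

$$\mathbb E\,\widehat{\mathbf g}=\mathcal G_B,\qquad \mathbb E\|\widehat{\mathbf g}-\mathcal G_B\|_2^2\le\varepsilon\|\mathcal X\|_F^2.\tag{3.3}$$

*After $\mathcal O(F+dN(k+\log N))$ operations of preprocessing, which do not depend on $B$, the expected cost is*

$$\mathcal O\Big(\frac{rs}{\varepsilon}\,M\,(3dL)^k\,d\,\big(d+\log(Nr)\big)\Big).\tag{3.4}$$

*For every fixed $k$, the total is $\widetilde{\mathcal O}(N+F+rsN^{1/k}/\varepsilon)$.*

*Proof.* Lemma 3.1 gives (3.3).

For the preprocessing, compute the row norms of the factors and sort the nonzeros with the last index most significant. Each slice is then a contiguous part of the list. Each level of the hierarchy, together with its numbers $\mu_\alpha$, is found in $\mathcal O(dN)$ operations.

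We must open suffixes without scanning $\mathcal P(\mathcal Y)$. List those with $\mu_\alpha=1$ separately, and store the running products of $1-\mu_\alpha$ for the others. The probability that a stretch of the list stays closed is a ratio of two running products. One uniform draw and a binary search therefore locate the next opened suffix, or show that there is none.

Sort $B$ lexicographically by radix sort, in $\mathcal O(d(s+r))$ operations. The groups inherit this order, so an opened suffix is handled in $\mathcal O((d+L)|B|)$ operations, apart from recursive calls. By Lemma 3.2, the expected cost of one call, again apart from recursive calls, is

$$\mathcal O\big(dMr\,(d+\log(Nr))\,|B|\big).$$

This also covers calls of level $0$. By the same lemma, the expected total number of targets at level $h$ is at most $(3d)^{k-h}s$. Summing over the levels and the runs gives (3.4). $\square$

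We make two observations. First, if $d\log(2r)=N^{o(1)}$, then letting $k$ grow slowly makes $M(3dL)^k=N^{o(1)}$. The cost (3.4) is then $rsN^{o(1)}/\varepsilon$, however large the dense core is.

Second, the theorem is also a statement about matrices. It approximately applies any $s\times N$ submatrix of $\mathbf A_1^\top\otimes\dots\otimes\mathbf A_d^\top$ to a vector. It extends to all factors with $\|\mathbf A_j\|_2\le1$: append the rows of $(\mathbf I-\mathbf A_j^\top\mathbf A_j)^{1/2}$ to $\mathbf A_j$, at a cost of $\mathcal O(I_jr_j^2+r_j^3)$, and pad $\mathcal X$ with zeros.

## 4. Sparse Cores

Keeping only the largest entries of the core is an established compression method [3]. By (2.1), the $s$ largest entries in magnitude form the best core with $s$ nonzeros for the given factors. We now find such a core approximately, without forming $\mathcal G$.

### 4.1. Algorithm

Scale $\mathcal X$ so that $\|\mathcal X\|_F=1$. For a prefix $\beta\in[r_1]\times\dots\times[r_j]$, define its *weight* by

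$$w(\beta)=\sum_{\alpha\text{ of length }d-j}\mathcal C(\mathcal X_\alpha)_\beta^2.$$

This is the squared norm of the subtensor of $\mathcal X\times_1\mathbf A_1^\top\cdots\times_j\mathbf A_j^\top$ whose first $j$ indices equal $\beta$. Mode products with the $\mathbf A_t^\top$ do not increase norms, so

$$\sum_{\beta\text{ of length }j}w(\beta)\le1,\qquad \sum_{b\text{ extending }\beta}\mathcal G_b^2\le w(\beta).\tag{4.1}$$

We grow the prefixes one mode at a time and discard those whose estimated weight is small. The parameters are

$$\theta=\frac{\varepsilon}{3s},\qquad m=\Big\lceil4\ln\frac{6d}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{96d}.$$

> **Algorithm 4.1.** Sparse core
>
> **Require:** sparse $\mathcal X$ with $\|\mathcal X\|_F=1$, factors $\mathbf A_j$, budget $s\ge1$, tolerance $\varepsilon$
>
> **Ensure:** core $\mathcal H$ with at most $s$ nonzeros
>
> 1. Let $C_0$ contain only the empty prefix.
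> 2. For $j=1,\dots,d$:
>    - Set $B_j=C_{j-1}\times[r_j]$.
>    - For $t=1,\dots,m$, form $\mathcal Y_t=\sum_\alpha\xi_{\alpha t}\mathcal X_\alpha$. The sum is over the nonzero slices with $\alpha$ of length $d-j$, and the $\xi_{\alpha t}$ are fresh standard Gaussians.
>    - Apply Theorem 3.3 with tolerance $\eta$ to obtain estimates $\widehat{\mathbf z}_t$ of $\mathbf z_t=\mathcal C(\mathcal Y_t)_{B_j}$.
>    - Set $C_j=\{\beta\in B_j:\ \frac1m\sum_t\widehat z_t(\beta)^2\ge\theta/16\}$.
> 3. Apply Theorem 3.3 with tolerance $(\varepsilon/15)^2$ to obtain an estimate $\widehat{\mathbf g}$ of $\mathcal G_{C_d}$.
> 4. Let $\mathcal H$ keep the $\min\{s,|C_d|\}$ largest entries of $\widehat{\mathbf g}$ in magnitude.

Each $\mathcal Y_t$ has at most $N$ nonzeros. Calls with no targets are skipped.

### 4.2. Error Analysis

**Theorem 4.1 (Sparse core).** *Let $\mathcal X$ have $N$ nonzeros, and let the factors have orthonormal columns. The output of Algorithm 4.1 satisfies*

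$$\mathbb E\|\mathcal X-[\mathcal H;\mathbf A]\|_F^2\le\min_{\operatorname{nnz}(\mathcal H')\le s}\|\mathcal X-[\mathcal H';\mathbf A]\|_F^2+\varepsilon\|\mathcal X\|_F^2.$$

*For every fixed $k$, the expected cost is $\widetilde{\mathcal O}(N+F+r^2sN^{1/k}/\varepsilon^3)$.*

*Proof.* We first bound the weight lost in step $j$, conditioning on the earlier steps. For $\beta\in B_j$, the numbers $z_1(\beta),\dots,z_m(\beta)$ are independent centered Gaussians with variance $w(\beta)$. The Chernoff bound $\Pr(\chi_m^2\le xm)\le(xe^{1-x})^{m/2}$, with $x=1/4$, gives

$$\Pr\Big(\frac1m\sum_tz_t(\beta)^2\le\frac{w(\beta)}4\Big)\le e^{-m/4}\qquad\text{if }w(\beta)>0.\tag{4.2}$$

Let $D(\beta)=\frac1m\sum_t(\widehat z_t(\beta)-z_t(\beta))^2$. Since $\mathbb E\|\mathcal Y_t\|_F^2=1$, Theorem 3.3 gives $\mathbb E\sum_\beta D(\beta)\le\eta$.

Suppose that $w(\beta)\ge\theta$ and $\beta$ is discarded. Then the root mean square of the $\widehat z_t(\beta)$ is below $\sqrt{w(\beta)}/4$. By the triangle inequality, either the event in (4.2) occurs or $D(\beta)\ge w(\beta)/16$. With (4.1), this yields

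$$\mathbb E\sum_{\beta\in B_j\setminus C_j,\ w(\beta)\ge\theta}w(\beta)\le e^{-m/4}+16\eta\le\frac{\varepsilon}{3d}.\tag{4.3}$$

Let $S_*$ index the $\min\{s,R\}$ largest entries of $\mathcal G$. Those with $\mathcal G_b^2<\theta$ have total squared size at most $s\theta=\varepsilon/3$. Every other index in $S_*\setminus C_d$ extends a discarded prefix of weight at least $\theta$. Summing (4.3) over $j$ and using (4.1), we obtain

$$\mathbb E\|\mathcal G_{S_*\setminus C_d}\|_2^2\le2\varepsilon/3.\tag{4.4}$$

Now let $S$ be the set kept in line 4, and let $\delta=\|\widehat{\mathbf g}-\mathcal G_{C_d}\|_2$. By the choice of $S$,

$$\|\mathcal G_S\|_2\ge\|\widehat{\mathbf g}_S\|_2-\delta\ge\|\widehat{\mathbf g}_{S_*\cap C_d}\|_2-\delta\ge\|\mathcal G_{S_*\cap C_d}\|_2-2\delta.$$

Since $\|\mathcal G\|_F\le1$, it follows that $\|\mathcal G_S\|_2^2\ge\|\mathcal G_{S_*\cap C_d}\|_2^2-4\delta$. Consequently,

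$$\|\mathcal G-\mathcal H\|_F^2\le\|\mathcal G\|_F^2-\|\mathcal G_S\|_2^2+\delta^2\le\big(\|\mathcal G\|_F^2-\|\mathcal G_{S_*}\|_2^2\big)+\|\mathcal G_{S_*\setminus C_d}\|_2^2+4\delta+\delta^2.$$

We have $\mathbb E\delta^2\le(\varepsilon/15)^2$, so $\mathbb E(4\delta+\delta^2)\le\varepsilon/3$. The error bound follows from (4.4) and (2.1).

For the cost, unbiasedness gives $\mathbb E\|\widehat{\mathbf z}_t\|_2^2\le1+\eta\le2$. Hence $\mathbb E|C_j|\le32/\theta=96s/\varepsilon$ and $\mathbb E|B_j|\le96rs/\varepsilon$. Apply the cost bound of Theorem 3.3 to the $dm$ calls in line 2 and the call in line 3. $\square$

## 5. Dense Cores

When the whole core is wanted, we can remove the factor $N^{1/k}$ and replace $\|\mathcal X\|_F$ by the residual $E$. The algorithm only looks up entries of $\mathcal X$, so it applies to dense tensors as well.

### 5.1. Algorithm

We sample $r_d$ slices, then $r_{d-1}$ slices of each, and so on. This reads $R$ entries, as selecting a subtensor does. Unlike a subtensor, every branch draws its own indices. This independence makes the variance add across the modes instead of multiplying.

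> **Algorithm 5.1.** $\operatorname{Tree}(\mathcal Y)$
>
> **Require:** access to the entries of a $j$-mode tensor $\mathcal Y$
>
> **Ensure:** estimate of $\mathcal C(\mathcal Y)$
>
> 1. If $j=0$, return $\mathcal Y$.
> 2. Let $\mathbf a_i^\top$ be row $i$ of $\mathbf A_j$. Draw $i_1,\dots,i_{r_j}$ independently, with probabilities $\|\mathbf a_i\|_2^2/r_j$.
> 3. Return $\sum_{t=1}^{r_j}\operatorname{Tree}(\mathcal Y_{i_t})\circ\mathbf a_{i_t}/\|\mathbf a_{i_t}\|_2^2$, where $\circ$ is the outer product and the recursive calls are independent.

To *refine* a core $\mathcal H$ with $m$ trees means to add to it the average of $m$ independent runs of $\operatorname{Tree}(\mathcal X-[\mathcal H;\mathbf A])$.

> **Algorithm 5.2.** Dense core
>
> **Require:** access to the entries of $\mathcal X$, factors $\mathbf A_j$, tolerance $\varepsilon$
>
> **Ensure:** core $\mathcal H$
>
> 1. Choose $S_j$ as in (2.4), and set $\mathcal H=\mathcal X(S_1,\dots,S_d)\times_1\mathbf A_1(S_1,:)^{-1}\cdots\times_d\mathbf A_d(S_d,:)^{-1}$.
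> 2. Repeat $J=\lceil d\log_2(1+I^2)\rceil$ times: refine $\mathcal H$ with $2d$ trees.
> 3. Refine $\mathcal H$ once with $\lceil3d/\varepsilon\rceil$ trees.

### 5.2. Error Analysis

**Lemma 5.1.** *For a $j$-mode tensor $\mathcal Y$,*

$$\mathbb E\operatorname{Tree}(\mathcal Y)=\mathcal C(\mathcal Y),\qquad \mathbb E\|\operatorname{Tree}(\mathcal Y)-\mathcal C(\mathcal Y)\|_F^2\le j\|\mathcal Y\|_F^2.$$

*Proof.* The case $j=0$ is exact. For $j\ge1$, induction shows that each term in line 3 has mean $r_j^{-1}\sum_i\mathcal C(\mathcal Y_i)\circ\mathbf a_i=\mathcal C(\mathcal Y)/r_j$. Its second moment is

$$\sum_{i:\,\mathbf a_i\ne0}\frac{\|\mathbf a_i\|_2^2}{r_j}\,\frac{\mathbb E\|\operatorname{Tree}(\mathcal Y_i)\|_F^2}{\|\mathbf a_i\|_2^2}\le\frac1{r_j}\sum_i\big(\|\mathcal C(\mathcal Y_i)\|_F^2+(j-1)\|\mathcal Y_i\|_F^2\big)\le\frac{j}{r_j}\|\mathcal Y\|_F^2.$$

There are $r_j$ independent terms, which proves both claims. $\square$

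**Theorem 5.2 (Dense core).** *For any tensor $\mathcal X$ and any factors with orthonormal columns, Algorithm 5.2 satisfies*

$$\mathbb E\,\mathcal H=\mathcal G,\qquad \mathbb E\|\mathcal X-[\mathcal H;\mathbf A]\|_F^2\le(1+\varepsilon)E^2.$$

*With $K=d^2\log I+d/\varepsilon$, it reads $\mathcal O(KR)$ entries and uses $\mathcal O(rF\log I+KR\sum_jr_j)$ further operations. For a list of $N$ nonzeros, the total cost is $\widetilde{\mathcal O}(N+rF+rR/\varepsilon)$.*

*Proof.* The map in line 1 is linear in $\mathcal X$ and sends $[\mathcal G;\mathbf A]$ to $\mathcal G$. By (2.4), its squared norm is at most $(1+I^2)^d$. The starting guess therefore satisfies $\|\mathcal H-\mathcal G\|_F^2\le2^JE^2$.

The core of $\mathcal X-[\mathcal H;\mathbf A]$ is $\mathcal G-\mathcal H$. By Lemma 5.1 and (2.1), refining with $m$ trees gives a core $\mathcal H^+$ with conditional mean $\mathcal G$ and

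$$\mathbb E\big[\|\mathcal H^+-\mathcal G\|_F^2\mid\mathcal H\big]\le\frac dm\big(E^2+\|\mathcal H-\mathcal G\|_F^2\big).$$

After $J$ steps with $m=2d$, the expected squared error in the core is at most $E^2+2^{-J}2^JE^2=2E^2$. Line 3 reduces it to at most $\varepsilon E^2$, and (2.1) gives the error bound.

The residual tensor is never formed. Slice $i$ of a $j$-mode Tucker tensor with core $\mathcal H$ is a Tucker tensor with core $\mathcal H\times_j\mathbf a_i^\top$, and we pass this core to the recursive call. One tree makes $r_{j+1}\cdots r_d$ calls with $j$ modes. Each has $r_j$ terms, and each term costs $\mathcal O(r_1\cdots r_j)$, using alias tables for the draws. Thus a tree costs $\mathcal O(R\sum_jr_j)$ and reads $R$ entries. There are $\mathcal O(K)$ trees, and line 1 costs $\mathcal O(rF\log I+R\sum_jr_j)$. For a sparse tensor, sort the nonzeros once and look up entries by binary search. $\square$

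The theorem also solves least squares problems with a matrix $\mathbf M_1\otimes\dots\otimes\mathbf M_d$ of full column rank. Take thin QR factorizations $\mathbf M_j=\mathbf A_j\mathbf T_j$, and multiply $\mathcal H$ by $\mathbf T_j^{-1}$ in each mode.

### 5.3. Complete Decompositions

**Corollary 5.3.** *Let $\mathcal X$ have $N$ nonzeros, and let $p$ satisfy the conditions of (2.3). A Tucker approximation $\widehat{\mathcal X}$ with orthonormal factors and a core of size $r_1\times\dots\times r_d$, satisfying*

$$\mathbb E\|\mathcal X-\widehat{\mathcal X}\|_F^2\le(1+\varepsilon)\sum_{j=1}^d\Big(1+\frac{r_j}{p-1}\Big)\Delta_j^2,$$

*can be computed in $T_{\rm fac}+\widetilde{\mathcal O}(rR/\varepsilon)$ operations.*

*Proof.* Compute the factors as in Section 2.2, condition on them, and apply Theorem 5.2. Then use (2.3). $\square$

For $p=\mathcal O(r)$ and constant $\varepsilon$, the cost is $\widetilde{\mathcal O}(r)$ per number read or written when the ranks are equal. Table 1 collects the results for given factors.

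**Table 1.** *Expected costs for given orthonormal factors and fixed $k$. The last column bounds the expected excess squared error.*

| Task | Direct summation | This paper | Excess error |
|---|---|---|---|
| $s$ prescribed entries | $\mathcal O(dNs)$ | $\widetilde{\mathcal O}(N+F+rsN^{1/k}/\varepsilon)$ | $\varepsilon\Vert\mathcal X\Vert_F^2$ |
| Best core with $s$ nonzeros | $\mathcal O(dNR)$ | $\widetilde{\mathcal O}(N+F+r^2sN^{1/k}/\varepsilon^3)$ | $\varepsilon\Vert\mathcal X\Vert_F^2$ |
| Dense core | $\mathcal O(dNR)$ | $\widetilde{\mathcal O}(N+rF+rR/\varepsilon)$ | $\varepsilon E^2$ |

## 6. Limits on the Accuracy

Many fast transforms have a cost polynomial in $\log(1/\varepsilon)$. We show that this should not be expected here. We use two standard hypotheses about randomized word RAM algorithms, with $\omega$ denoting the matrix multiplication exponent.

- **Orthogonal vectors.** For every $\delta>0$, there is a $c$ such that no $\mathcal O(n^{2-\delta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$ contain an orthogonal pair, one vector from each. This follows from the randomized strong exponential time hypothesis [24].
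- **Clique.** For no $\delta>0$ and no fixed $t\ge3$ can a $t$-clique in an $n$-vertex graph be detected in time $\mathcal O(n^{(\omega/3-\delta)t})$ [1].

Call an algorithm *$\varepsilon$-accurate on $B$* if its output satisfies $\mathbb E\|\widehat{\mathbf g}-\mathcal G_B\|_2^2\le\varepsilon\|\mathcal X\|_F^2$.

**Theorem 6.1.** *The following statements hold even for binary tensors and rational orthonormal factors.*

*(a) Assume the orthogonal vectors hypothesis, and let $I_j=4$ and $r_j=2$. For no $\delta>0$ is there an algorithm that is $\varepsilon$-accurate on arbitrary sets of $s$ entries and runs in expected time $(N+s)^{2-\delta}2^{o(d)}\varepsilon^{-o(1)}$.*

*(b) Assume the clique hypothesis. There are no constants $1\le\gamma<2\omega/3$ and $c\ge0$ such that, for every fixed $d$, some algorithm is $\varepsilon$-accurate on the whole core and runs in expected time $\mathcal O\big((N+F+R)^\gamma r^c\varepsilon^{-o(1)}\big)$.*

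*Proof.* In both reductions, every relevant core entry is either zero or at least a known $\tau>0$. Since $\|\mathcal X\|_F^2=N$, taking $\varepsilon=\tau^2/(12N)$ and applying Markov's inequality gives $\|\widehat{\mathbf g}-\mathcal G_B\|_2<\tau/2$ with probability at least $2/3$. All the nonzero entries are then identified.

(a) Let the two sets be $U,B\subseteq\{0,1\}^d$, with $d=\lceil c\log n\rceil$. Numbering rows and columns from zero, use in every mode

$$\mathbf A_j=\frac13\begin{bmatrix}2&2\\1&0\\0&1\\2&-2\end{bmatrix}.$$

Let $\mathcal X$ be the indicator tensor of $U$. For $u\in U$ and $b\in B$, the product $\prod_j\mathbf A_j(u_j,b_j)$ is zero if $u^\top b>0$, and it is at least $3^{-d}$ otherwise. So an orthogonal pair exists exactly when $\mathcal G_B\ne0$, and we may take $\tau=3^{-d}$. Both $2^d$ and $1/\varepsilon$ are polynomial in $n$. We may assume $\delta\le1$, and then the algorithm would solve the problem in time $n^{2-\delta+o(1)}$ for every $c$.

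(b) Fix $d\ge2$ and a simple graph on $n\ge2$ vertices. Let $\mathcal K$ be its set of ordered $d$-cliques, which we may assume is nonempty. Define $\mathbf W\in\{0,1\}^{\mathcal K\times[n]}$ by setting $\mathbf W(\kappa,u)=1$ when $u$ is adjacent to every vertex of $\kappa$.

We complete $\mathbf W$ to a factor matrix. For each pair $u<u'$, append a row with $1$ in column $u$, with $-\mathbf W(:,u)^\top\mathbf W(:,u')$ in column $u'$, and with zeros elsewhere. The columns are now orthogonal, with integer squared norms at most $n^{2d+1}$.

Put $\rho=n^{d+1}$. By binary expansion, the amount by which each squared norm falls short of $\rho^2$ is a sum of $\mathcal O(d\log n)$ integer squares. Append one row with a single nonzero for each square, and divide by $\rho$. The result has orthonormal columns and $\mathcal O(n^d)$ rows, and it is built in time $\mathcal O(n^{d+2})$. Use it in every mode.

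Let $\mathcal X$ have a one at $(\kappa,\dots,\kappa)$ for each $\kappa\in\mathcal K$, and zeros elsewhere. Then

$$\mathcal G_{u_1,\dots,u_d}=\rho^{-d}\sum_{\kappa\in\mathcal K}\prod_{j=1}^d\mathbf W(\kappa,u_j).$$

The graph has a $2d$-clique exactly when this entry is nonzero for some $(u_1,\dots,u_d)\in\mathcal K$. We may take $\tau=\rho^{-d}$, so $1/\varepsilon$ is polynomial in $n$. Also, $r=n$ and $N+F+R=\mathcal O(n^{d+1})$. The algorithm would detect a $2d$-clique in time $n^{\gamma(d+1)+c+2+o(1)}$. Since $\gamma/2<\omega/3$, this contradicts the hypothesis for large $d$. $\square$

Part (a) applies to Theorem 3.3. It shows that direct summation is essentially optimal at high accuracy when $s$ is comparable to $N$ and $d$ is a large multiple of $\log N$. Since $2\omega/3\ge4/3$, part (b) applies to Theorem 5.2, and to Theorem 4.1 with $s=R$ and $k\ge4$.

## 7. Conclusion

We showed that the intermediate blow-up for sparse tensors can be avoided with arbitrary orthonormal factors. Prescribed core entries and near-best sparse cores can be computed, to additive accuracy, in time almost linear in the sizes of the input and the output. The remaining overhead is polynomial in the order, the largest rank, and $1/\varepsilon$. Dense cores can be computed to relative accuracy, which preserves the randomized HOSVD bound up to a factor $1+\varepsilon$. Under standard hypotheses, the same speed is impossible at very high accuracy.

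The analysis assumes exact arithmetic, and we have not tested the algorithms numerically. The sparse-core guarantee compares only with other cores for the same factors. It remains open whether its additive error can be made relative to the best sparse residual, and whether $N^{1/k}$ can be replaced by a polylogarithmic factor.

## References

[1] A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *SIAM J. Comput.*, 47, 2018.

[2] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[3] R. Ballester-Ripoll and R. Pajarola. Lossy volume compression using Tucker truncation and thresholding. *The Visual Computer*, 32, 2016.

[4] K. R. W. Brewer, L. J. Early, and S. F. Joyce. Selecting several samples from a single population. *Austral. J. Statist.*, 14, 1972.

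[5] K. Bringmann, M. Kapralov, M. Makarov, V. Nakos, A. Yagudin, and A. Zandieh. Sparse Fourier transform by traversing Cooley–Tukey FFT computation graphs. arXiv:2107.07347, 2021.

[6] B. Choi, M. Iwen, and T. Volkmer. Sparse harmonic transforms II: best $s$-term approximation guarantees for bounded orthonormal product bases in sublinear-time. *Numer. Math.*, 148, 2021.

[7] H. Diao, R. Jayaram, Z. Song, W. Sun, and D. P. Woodruff. Optimal sketching for Kronecker product regression and low rank approximation. *NeurIPS*, 2019.

[8] Z. Drmač and A. K. Saibaba. The discrete empirical interpolation method: canonical structure and formulation in weighted inner product spaces. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

[9] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

[10] M. Fahrbach, G. Fu, and M. Ghadiri. Subquadratic Kronecker regression with applications to tensor decomposition. *NeurIPS*, 2022.

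[11] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

[12] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[13] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17, 1996.

[14] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[15] M. Kapralov, A. Velingker, and A. Zandieh. Dimension-independent sparse Fourier transform. *SODA*, 2019.

[16] T. G. Kolda and J. Sun. Scalable tensor decompositions for multi-aspect data mining. *ICDM*, 2008.

[17] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 49, 2019.

[18] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22, 1993.

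[19] L. Ma and E. Solomonik. Fast and accurate randomized algorithms for low-rank tensor decompositions. *NeurIPS*, 2021.

[20] O. A. Malik and S. Becker. Low-rank Tucker decomposition of large tensors using TensorSketch. *NeurIPS*, 2018.

[21] R. Minster, A. K. Saibaba, and M. E. Kilmer. Randomized algorithms for low-rank tensor decompositions in the Tucker format. *SIAM J. Math. Data Sci.*, 2, 2020. arXiv:1905.07311.

[22] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 26, 1985.

[23] S. Smith and G. Karypis. Accelerating the Tucker decomposition with compressed sparse tensors. *Euro-Par*, 2017.

[24] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[25] Y. Zhang, M. Fornace, and M. Lindsey. Fast and accurate interpolative decompositions for general, sparse, and structured tensors. arXiv:2503.18921, 2025.

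[26] G. Zhou, A. Cichocki, and S. Xie. Decomposition of big tensors with low multilinear rank. arXiv:1412.1885, 2014.
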